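\documentclass[pre,onecolumn,letterpaper]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Flow Optimization Cannot Remove Critical Slowing Down:\\ Reversible Local Moves in the Planar Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Numerical work has suggested that a flow-optimized generalized ensemble carries the two-dimensional Ising ferromagnet with $N$ spins across its energy range in $O((N\ln N)^2)$ single-spin updates. We prove that no weight function of the energy achieves this. We consider large square tori of even side, fixed weights, and moves of bounded range that obey detailed balance and are attempted at uniformly random sites. A round trip between the ordered and the disordered energies then takes at least $N^{2+2\epsilon}$ steps on average, where $\epsilon>0$ is a small absolute constant. A flat histogram needs at least $N^{5/2+\epsilon}$ steps, which excludes the fitted power $N^{2.37}$ as an asymptotic law. Up to a constant, the first bound also holds for simulated and parallel tempering with Poisson-timed moves of the same kind. It does so for any number of temperatures and any exchange rule that preserves equilibrium, reversible or not.
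\end{abstract}

\maketitle

\section{Introduction}

Broad-histogram Monte Carlo methods are meant to carry a system back and forth between its ordered and disordered states. Their usual figure of merit is the mean time $\tau$ of such a round trip, and their usual test case is the two-dimensional Ising ferromagnet with $N=L^2$ spins.

In a generalized ensemble (GE), the Boltzmann factor is replaced by another function of the energy \cite{BN,WL}. An unbiased walk over the energy levels would give $\tau\propto N^2$. For a flat histogram, however, Dayal et al.\ measured $\tau\propto N^2L^{0.74}$ \cite{Dayal}. Trebst, Huse, and Troyer then chose the weights so as to maximize the flow through energy space, and reported $\tau\propto(N\ln N)^2$ \cite{THT}. This has been taken to mean that a change of ensemble eliminates critical slowing down, up to logarithms, while the updates remain local \cite{Wu}. The method was soon carried over to parallel tempering (PT) \cite{Katzgraber}.

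Nadler and Hansmann \cite{NH} derived a common one-dimensional description of both kinds of simulation. For a histogram $P_0(E)$ and a diffusion coefficient $D(E)$, it gives
\begin{equation}
\tau=\int\frac{dE}{D(E)P_0(E)},\qquad
\min_{P_0}\tau=\left(\int\frac{dE}{\sqrt{D(E)}}\right)^2 .
\label{FP}
\end{equation}
They stressed that this reduction needs all other degrees of freedom to be fast. That condition fails at a critical point. Equation~(\ref{FP}) therefore leaves open the question with which they begin: how far can a weight function control slow relaxation?

The closest rigorous results known to us concern canonical dynamics at the critical temperature. Lubetzky and Sly showed that its relaxation time is polynomial and at least of order $L^{7/4}$ sweeps \cite{LS}. Masaoka, Soejima, and Watanabe raised the lower bound to $(L/\ln L)^2$ sweeps \cite{MSW}. These results do not decide the question, for two reasons. First, $L^2$ sweeps are only $N^2$ steps. Second, a slow mode need not obstruct round trips. For example, the sign of the magnetization is extremely slow at low temperature, but no round trip has to reverse it.

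Here we show that, for reversible local moves at random sites, every fixed weight function of the energy leaves a power-law excess over $N^2$. No Markovian approximation is made. The proof constructs a thermometer: a function of the spins that distinguishes two nearby temperatures almost without error, but reacts very weakly to local moves. Its reading must change on every round trip.

Section~II treats generalized ensembles and Section~III treats tempering. Section~IV discusses what remains open. The estimates behind the thermometer are proved in the appendices.

\section{Generalized Ensemble Sampling}

Let $L$ be even, and let $H(\sigma)=-\sum_{x\sim y}\sigma_x\sigma_y$ be the energy of $\sigma\in\{\pm1\}^N$ on the $L\times L$ torus. All energies are multiples of $4$. We write $\mu_\beta$ for the canonical measure, $\mu=\mu_{\beta_c}$ for the critical one, and $\langle\cdot\rangle_E$ for the uniform average over $\{H=E\}$. The critical energy is $E_c=\mu(H)=-\sqrt2N+o(N)$.

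Distances are taken in the maximum norm. The box of radius $r$ about $x$ is $Q(x,r)$, and $Q(r)=Q(0,r)$. Constants $c,C>0$ may change from line to line. A quantity is \emph{negligible} if it is $O(L^{-k})$ for every $k$.

Fix a range $r_0\ge0$, and let $w(E)\ge0$ be any weight function, which may depend on $L$. A \emph{local move} picks a site $x$ uniformly. It then applies a Markov kernel that changes only spins in $Q(x,r_0)$ and is in detailed balance with $w(H(\sigma))$. Single-spin Metropolis and heat-bath updates are the case $r_0=0$. The normalized histogram is $P_0(E)\propto n(E)w(E)$, where $n(E)$ is the density of states.

Let $J$ be the stationary number of round trips per step between $\{H\le E_{min}\}$ and $\{H\ge E_{max}\}$. The round-trip time is $\tau=1/J$.

\head{Theorem 1.} \emph{There is an absolute constant $\epsilon>0$ with the following property. For each $r_0$ and all sufficiently large even $L$, there is an interval $W\ni E_c$ of length at most $N^{1/2+\epsilon}$ such that}
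\begin{equation}
\tau\ \ge\ \frac{N^{2+2\epsilon}}{P_0(W)}\ \ge\ N^{2+2\epsilon}
\label{main}
\end{equation}
\emph{for every weight function $w(E)$, every local move, every $E_{min}$ below $W$, and every $E_{max}$ above $W$. In particular, a flat histogram on $[E_{min},E_{max}]=[-2N,0]$ or $[-2N,2N]$ has $\tau\ge N^{5/2+\epsilon}$.}

\medskip
The last statement follows from (\ref{main}), since these ranges contain at least $N/2$ levels.

For a function $h$ of the spins, let $\delta_xh(\sigma)$ be the largest value of $|h(\sigma')-h(\sigma)|$ over all $\sigma'$ that agree with $\sigma$ outside $Q(x,r_0)$. Suppose that $h=1$ at energies below $W$ and $h=0$ at energies above $W$. The flow of a reversible chain is its capacity, so the Dirichlet principle \cite{BdH} gives
\[
J\le\frac1{2N}\sum_EP_0(E)\Big\langle\sum_x(\delta_xh)^2\Big\rangle_E .
\]
Theorem 1 thus follows if we find such an $h$ with
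\begin{equation}
\Big\langle\sum_x(\delta_xh)^2\Big\rangle_E\le N^{-1-2\epsilon}\,{\bf 1}_{E\in W}
\quad\text{for every energy level }E.
\label{goal}
\end{equation}
The bound is needed level by level, because the weights may favor any single level.

The first ingredient is a block spin that is unusually insensitive to individual spins. Write $\nabla_xf=f|_{\sigma_x=+}-f|_{\sigma_x=-}$, and let $f_v$ be the translate of $f$ by $v$.

\head{Proposition 1.} \emph{There are $\epsilon_0\in(0,1)$ and an integer $\Lambda\ge2$ with the following property. For each large $\ell=\Lambda^n$ there is an odd function $f$ of the spins in $Q(4\ell)$, with $|f|\le1$, such that on every torus of even side $L\ge40\ell$}
\begin{align}
\mu\Big(\sum_x(\nabla_xf)^2\Big)&\le C\ell^{-2-\epsilon_0},\label{slow}\\
\mu(f_0f_v)&\ge c\,(\ell/|v|)^{1/4}\qquad(10\ell\le|v|\le L/8).\label{signal}
\end{align}

The proof is in Appendix~\ref{block}. Our thermometer is the correlation between distant block spins. Let $a\in(0,1]$ be the exponent of Lemma A1 below, and set
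\[
p=6+2/a,\qquad \lambda=L^{\epsilon_0/(8p)},\qquad \epsilon=\epsilon_0/16 .
\]
Let $\ell$ be the largest power of $\Lambda$ not exceeding $L\lambda^{-p}$. With $e_1,e_2$ the unit vectors, define
\[
\beta_0=\beta_c-\frac1{\ell\lambda},\qquad d=\lceil\ell\lambda^2\rceil,\qquad
\Theta=\frac1N\sum_vf_vf_{v+de_1},\qquad \Xi=\sum_x(\delta_xf)^2 .
\]
The correlation length at $\beta_0$ is much larger than $\ell$ and much smaller than $d$. A single block therefore still looks critical, while two blocks at distance $d$ are almost uncorrelated. Appendix~\ref{micro} makes this precise at fixed energy.

\head{Proposition 2.} \emph{Uniformly over $\beta\in[\beta_0,\beta_c]$ and $E\in4\mathbb Z$ with $|E-\mu_\beta(H)|\le L$, the following hold.}

(a) $\mu_\beta(H=E)\ge L^{-C}$.

(b) $\langle\Xi\rangle_E\le C\ell^{-2-\epsilon_0/2}$.

(c) \emph{Except with negligible probability under $\langle\cdot\rangle_E$, we have $\lambda\Theta\ge5$ if $\beta=\beta_c$, and $\lambda\Theta\le2$ if $\beta=\beta_0$.}

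\head{Proof of Theorem 1.} Let $E_0=\mu_{\beta_0}(H)>E_c$, and let the constant $b_0$ bound the energy change in one move. Put $W=[E_c-b_0,E_0+b_0]$. By the specific heat bound (\ref{heat}), the length of $W$ is at most
\[
2b_0+\frac{CN\ln L}{\ell\lambda}\le L\lambda^p=N^{1/2+\epsilon}.
\]
Let $\psi$ be $0$ on $(-\infty,3]$, $1$ on $[4,\infty)$, and linear in between. Define
\[
h=\begin{cases}1,&H\le E_c,\\ \psi(\lambda\Theta),&E_c<H<E_0,\\ 0,&H\ge E_0.\end{cases}
\]
Then $\delta_xh=0$ when $H\notin W$.

We have $\delta_x\Theta\le(2/N)\sum_v\delta_xf_v$, and at most $C\ell^2$ terms of this sum are nonzero. Hence
\begin{equation}
\lambda\,\delta_x\Theta\le1,\qquad
\sum_x(\delta_x\Theta)^2\le\frac{C\ell^2}{N^2}\sum_v\Xi_v .
\label{gradTheta}
\end{equation}

Let $E\in W$. We claim that, except with negligible probability, $h=\psi(\lambda\Theta)$ at $\sigma$ and at all configurations one move away. If $E$ is farther than $b_0$ from $E_c$ and $E_0$, this holds by definition. Otherwise it follows from Proposition 2(c) and the first bound in (\ref{gradTheta}).

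Translation invariance of $\langle\cdot\rangle_E$ and Proposition 2(b) now give
\[
\Big\langle\sum_x(\delta_xh)^2\Big\rangle_E\le\frac{C\lambda^2\ell^{-\epsilon_0/2}}N
\le\frac{C\lambda^pL^{-\epsilon_0/2}}{N}\le\frac{L^{-\epsilon_0/4}}N .
\]
This is (\ref{goal}). \hfill$\Box$

\medskip
The theorem also shows how far adiabatic elimination can be from the true dynamics. Consider single-spin Metropolis sampling with a flat histogram on the $m\le N^{1/2+\epsilon}$ levels from just below $W$ to just above $W$.

Except with canonical probability $e^{-cN}$, there are at least $cN$ flips that raise the energy by $4$ and at least $cN$ that lower it by $4$. By Proposition 2(a), the same holds with overwhelming probability on each of these levels. The reduced Master equation of Ref.~\cite{NH} averages the transition probabilities over a level, so it has hopping probabilities at least $c$ between neighboring levels. It therefore predicts $\tau\le Cm^2\le CN^{1+2\epsilon}$. By (\ref{main}), the true time is larger by a factor of at least $cN$.

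\section{Simulated and Parallel Tempering}

In a tempering simulation, each replica consists of a spin configuration and a node, and each node carries a weight function of the energy. Simulated tempering has one replica, and PT has one per node. We allow any finite number of nodes and replicas. Let $\pi$ be their joint equilibrium law. Given the assignment of nodes, the configurations are independent and distributed according to the weights of their nodes.

Each replica attempts local moves, in detailed balance with the weight of its current node, at the times of its own Poisson clock of rate one. Time thus counts attempted moves per replica.

\emph{Exchange steps} take place at prescribed times, finitely many in any bounded interval. An exchange step is any Markov kernel that preserves $\pi$ and reassigns nodes without altering the configuration of any replica. It need not obey detailed balance, and it may differ from step to step. This includes the periodic exchanges of Ref.~\cite{NH} and the even--odd schedule of non-reversible PT \cite{Syed}.

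We follow one replica. Its configuration is uniform on each energy level, and we again call its energy histogram $P_0$.

\head{Theorem 2.} \emph{Let $\epsilon$, $L$, $W$, $E_{min}$, and $E_{max}$ be as in Theorem 1, and start from $\pi$.}

(a) \emph{The expected number of round trips in energy that the replica completes by time $t$ is at most $4t\,P_0(W)N^{-2-2\epsilon}$.}

(b) \emph{Suppose that two nodes are canonical at fixed inverse temperatures $0\le\beta_{hot}<\beta_c<\beta_{cold}$. Suppose also that there are at most $N^k$ exchange steps per unit time, with $k$ fixed. Then, for large $L$, the replica makes on average at most $5N^{-2-2\epsilon}$ round trips between these nodes per unit time in the long run.}

\medskip
Summing over replicas, each round trip costs at least $N^{2+2\epsilon}/5$ local moves in total, however the nodes are placed.

\head{Proof.} The Dirichlet principle is not available without reversibility. We use instead the forward and backward martingales of Lyons and Zheng \cite{LZ}.

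Let $X_s$ be the full state, and let $\mathcal L$ be the generator of the local moves. It is reversible with respect to $\pi$. Evaluate the function $h$ of (\ref{goal}) on the chosen replica. Exchange steps do not change $h$, so
\[
M_s=h(X_s)-h(X_0)-\int_0^s\mathcal Lh(X_u)\,du
\]
is a martingale. By (\ref{goal}), $\EE M_t^2\le tq$ with $q=P_0(W)N^{-2-2\epsilon}$.

The process reversed at time $t$ has the same generator $\mathcal L$. Its exchange steps are the adjoint kernels, and these also leave $h$ unchanged. Let $\widehat M$ be its martingale, which obeys the same bound. The integrals cancel in the difference of the two martingales, so at continuity times $u<v$
\[
2\,[h(X_v)-h(X_u)]=(M_v-M_u)-(\widehat M_{t-u}-\widehat M_{t-v}).
\]
During a passage across $W$, one of the two martingales therefore changes by at least $1$.

Stop $M$ each time it has moved by at least $1/2$ since the previous stop. Every interval on which $M$ changes by at least $1$ contains a stop. The increments between stops are orthogonal, so the expected number of stops is at most $4\EE M_t^2$. The same holds for $\widehat M$. Hence there are at most $8tq$ passages on average. A round trip needs two of them, which proves (a).

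For (b), recall that the limiting free energy is differentiable and strictly convex in $\beta$ \cite{MW}. Except with probability $e^{-cN}$, the energy therefore lies below $W$ at $\beta_{cold}$ and above $W$ at $\beta_{hot}$. The replica can arrive at a node only in an exchange step, and after each such step the state has law $\pi$. Arrivals with an exceptional energy thus occur at a mean rate of at most $N^ke^{-cN}$. Any passage between the two nodes with no exceptional arrival at either end contains a passage across $W$. Now (b) follows from the count of passages above. \hfill$\Box$

\section{Summary, Discussion, and Outlook}

With reversible local moves at random sites, neither energy weights nor temperature ladders bring the round-trip cost of the planar Ising model within logarithmic factors of $N^2$. The obstruction lies in a window of about $\sqrt N$ energy levels at the critical point. The weights enter Eq.~(\ref{main}) only through the fraction of time spent there. This agrees with the observation that feedback optimization moves weight towards the critical energy \cite{THT}.

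The theorems are asymptotic, and the $\epsilon$ given by the proof is very small. They do not conflict with the data of Refs.~\cite{Dayal,THT,Wu}, but they show that the fitted laws cannot persist at large sizes.

Proposition 1 also makes $f$ a test function for canonical single-spin dynamics, and gives a critical relaxation time of at least $cL^{2+\epsilon_0}$ sweeps. For round trips we needed more than slowness. The function had to be local, so that it could be averaged into a sharp thermometer and used away from $\beta_c$.

We have not proved matching upper bounds. A heuristic scaling argument, with dynamic exponent $z$ and correlation length exponent $\nu$, suggests
\[
\tau_{flat}\approx N^2L^{z-1/\nu},\qquad\text{and in two dimensions}\qquad \tau_{opt}\approx N^2L^{z-2},
\]
up to logarithms. With $\nu=1$ and $z\approx2.167$ \cite{NB}, optimization would gain a factor $\sqrt N$. It would leave a factor $L^{0.17}$, which is hard to tell from a logarithm in a simulation. Proving these relations is the natural next problem.

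Our assumptions also indicate where faster methods may be sought. The proofs do not cover cluster moves, for which near-$N^2$ scaling is observed \cite{Wu}. Nor do they cover sequential or other irreversible spin updates \cite{VL}, weights that keep adapting during the run, or weights that depend on a second order parameter.

\appendix

\section{Equilibrium estimates}
\label{static}

We use the following standard tools \cite{FV,Grimmett,Lieb}: the Markov property, the FKG and Griffiths inequalities, the random-cluster (FK) representation, the Simon--Lieb inequality, and the chessboard estimate. We also use finite energy, meaning that changing a bounded number of spins changes a probability by a bounded factor. The other inputs are these.

(I) \emph{Ding--Song--Sun inequality} \cite[Theorem 1.1]{DSS}. For a ferromagnet on any finite graph, $\langle\sigma_y|\sigma_x=+\rangle-\langle\sigma_y|\sigma_x=-\rangle$ is largest when all external fields vanish.

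(II) \emph{Crossing estimate} \cite{DHN}. In the critical FK-Ising model on $Q(2k)\setminus Q(k)$, the probability that no open path crosses the annulus is at least some $c_0>0$. This holds for all $k$ and all boundary conditions.

(III) \emph{Critical correlations} \cite{MW,DHN}. The magnetization $m_k$ at the center of $Q(k)$ with plus boundary satisfies $m_k\le Ck^{-1/8}$. With free boundary on $Q(2|v|)$ one has $\langle\sigma_0\sigma_v\rangle\ge c|v|^{-1/4}$. By Griffiths' inequality the same lower bound holds on the torus for $|v|\le L/8$.

(IV) \emph{Exact solution.} On $\mathbb Z^2$ one has $\langle\sigma_0\sigma_v\rangle\le e^{-c(\beta_c-\beta)|v|}$ for $\beta_c/2\le\beta<\beta_c$ \cite{MW}. On the $L\times L$ torus, the maximum of the specific heat per site is of order $\ln L$ \cite{FF}, so
\begin{equation}
\Var_{\mu_\beta}(H)\le CL^2\ln L\qquad(\beta_c/2\le\beta\le2\beta_c).
\label{heat}
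\end{equation}

\subsection{Effective coupling of two sets}

Let $\nu$ be an Ising measure at $\beta\le\beta_c$ on a subgraph of a torus, with arbitrary external fields. Conditioning on some spins gives a measure of the same kind, and conditioned sites are tacitly removed from all sets. For disjoint sets $X,Y$, let $\nu(u,v)$ be the joint law of $(\sigma_X,\sigma_Y)$, and put
\[
\Delta(X,Y)=\ln\frac{\nu(+,+)\,\nu(-,-)}{\nu(+,-)\,\nu(-,+)} .
\]
Here $\pm$ denotes a constant configuration.

\head{Lemma A1.} (a) \emph{The ratios $\nu(u,v)/[\nu(u)\nu(v)]$ and $\nu(v|u)/\nu(v|u')$ lie in $[e^{-2\Delta},e^{2\Delta}]$. In particular, $\nu(\cdot|u)$ and $\nu(\cdot|u')$ differ by at most $2\Delta$ in total variation.}

(b) \emph{$\Delta$ increases with $X$ and $Y$. For disjoint $X,I,Y$,}
\begin{equation}
\Delta(X\cup I,Y)\le\Delta(X,Y)+\sum_\pm\Delta(I,Y\,|\,\sigma_X=\pm).
\label{split}
\end{equation}

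(c) \emph{Let $X\subset Q(x,r)$ with $r\ge1$. If ${\rm dist}(X,Y)\ge\eta r$, then $\Delta\le C_\eta$. If $Y$ misses $Q(x,R)$ with $R\ge2r$, then $\Delta\le C(r/R)^a$. The constants, including $a\in(0,1]$, do not depend on $\nu$.}

\head{Proof.} By FKG, $\ln[\nu(u,v)\nu(-,-)/(\nu(u,-)\nu(-,v))]$ increases in $u$ and in $v$. It therefore lies in $[0,\Delta]$. So $\nu(u,v)$ is a product weight times a factor in $[1,e^\Delta]$, which gives (a).

The ratio $\Psi(u)=\nu(u,+)/\nu(u,-)$ is increasing, and $\Delta$ is the oscillation of $\ln\Psi$. Summing out some spins replaces $\Psi$ by a weighted average. This proves monotonicity. It also shows that $\Psi_X(+)\ge\Psi_{X\cup I}(+,-)$ and $\Psi_X(-)\le\Psi_{X\cup I}(-,+)$. Telescoping $\ln\Psi_{X\cup I}$ along $(+,+),(+,-),(-,+),(-,-)$ now gives (\ref{split}).

For (c), contract $X$ and $Y$ to single vertices. A field at $Y$ does not affect $\Delta$, and we choose it so that $\langle\sigma_Y|\sigma_X=\pm\rangle=\pm\tanh(\Delta/4)$. By (I), $\tanh(\Delta/4)$ is at most the zero-field FK probability that $X$ and $Y$ are connected.

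In an annulus that avoids $X\cup Y$, this FK measure is dominated by the wired critical one, whatever the state of the other edges. We may assume $\eta\le1$. If $\eta r\le20$, then $X$ has boundedly many sites and is isolated with probability at least $c_\eta$. Otherwise, cover the sites at distance $\lfloor\eta r/2\rfloor$ from $X$ by $O(\eta^{-2})$ boxes of radius $k=\lfloor\eta r/10\rfloor$, centered at such sites. A path from $X$ to $Y$ crosses one of the surrounding annuli of radii $k$ and $2k$. By (II) and FKG, none is crossed with probability at least $c_\eta$. This is the first bound. Applying (II) to the dyadic annuli between $r$ and $R$ gives the second. \hfill$\Box$

\medskip
One consequence will be used repeatedly. At a given $\beta\le\beta_c$, the laws of $\sigma_{Q(r)}$ on any two tori of side at least $5r$ agree up to a constant factor. Indeed, both are mixtures of the same conditional laws given the spins at distance $2r$.

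\subsection{Coupling along a wall of revealed spins}

For a set $A$ of sites, let $\Delta_A(r,R)$ be the coupling of $\{|z|\le r\}$ and $\{|z|\ge R\}$ under $\mu(\cdot|\sigma_A)$. It depends only on the spins of $A$ in $\{r\le|z|\le R\}$. Call $A$ \emph{$\gamma$-flat} if, within $Q(R)$,
\[
\{z_2\le-\gamma r\}\subset A\subset\{z_2\le\gamma r\}.
\]
The important feature of the next bound is that its exponent exceeds $1$. The proof uses reflection in the spirit of Messager and Miracle-Sol\'e \cite{MMS}.

\head{Lemma A2.} \emph{There are $\gamma\in(0,1/16)$ and $C$ with the following property. Let $r\ge1/\gamma$ be an integer, let $R=8^mr$ with $m\ge1$, and let $A$ be $\gamma$-flat. On a torus of even side $L\ge10R$,}
\[
\mu\big(\Delta_A(r,R)\,\big|\,\sigma_z:\ |z|\le r/2\text{ or }|z|\ge2R\big)\le C(r/R)^{1+a}.
\]

\head{Proof.} Apply Lemma A1 once to the inner and once to the outer conditioning. This shows that it suffices to bound the unconditional mean. Let $D_m$ be its supremum over all admissible $L$, $r$, and $A$. Lemma A1(c) gives $D_m\le C$, so we may take $m$ large in terms of $\gamma$.

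Put $b=\lceil\gamma r\rceil$, and let $A_0$ be the half torus $\{-b-L/2\le z_2\le-b\}$. Replacing $A$ by $(A\cap Q(R))\cup A_0$ does not change $\Delta_A(r,R)$, and we do so. Let $\nu=\mu(\cdot|\sigma_A)$.

\emph{Lifting the two sets off the wall.} Define
\[
U=Q(r)\cap\{z_2\ge2b\},\qquad k=r+4b,\qquad j_*=\lfloor\gamma R/k\rfloor .
\]
For $0\le j\le j_*$, let $S_j$ be the ring $\{|z|=R/2\}$ translated by $jke_2$. Let $V_j$ be the same translate of $\{|z|=R/2,\ z_2\ge\gamma R\}$.

The unrevealed sites of $\{|z|=r\}\setminus U$ lie in two segments $I_1,I_2$ of length $O(\gamma r)$. Those of $S_j\setminus V_j$ lie in two segments $I_3,I_4$ of length $O(\gamma R)$. By the Markov property and monotonicity,
\[
\Delta_A(r,R)\le\Delta(U\cup I_1\cup I_2,\ V_j\cup I_3\cup I_4).
\]

Remove the four segments one at a time by (\ref{split}). For an inner segment $I$, the error terms are $\Delta(I,Y|\sigma_X=\pm)$, where $X\subset Q(r)$ and $Y\subset\{|z|\ge R/4\}$. In the notation of the previous proof,
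\[
\Psi_{X\cup I}=\nu\big(\Psi_{Q(2r)}\,\big|\,\sigma_{X\cup I},\ \sigma_Y=-\big).
\]
The function $\ln\Psi_{Q(2r)}$ depends only on the ring $\{|z|=2r\}$, and its oscillation is at most $\Delta_A(2r,R/4)\le C$. By Lemma A1, changing $\sigma_I$ moves the conditional law of that ring by at most $C\gamma^a$ in total variation. The error is therefore at most $C\gamma^a\Delta_A(2r,R/4)$.

The outer segments are treated in the same way, using the ring $\{|z|=R/4\}$. Thus, with $C_1$ independent of $\gamma$,
\begin{equation}
\Delta_A(r,R)\le\Delta(U,V_j)+C_1\gamma^a\Delta_A(2r,R/4).
\label{lift}
\end{equation}

\emph{Passing to a covariance.} Let $F=({\bf 1}_{\sigma_U=+}-{\bf 1}_{\sigma_U=-})/\mu(\sigma_U=+)$, and define $F_j$ in the same way from $V_j$. These functions are increasing. For $s,t=\pm$, put
\[
\varrho_{st}=\frac{\nu(\sigma_U=s,\sigma_{V_j}=t)}{\nu(\sigma_U=s)\,\nu(\sigma_{V_j}=t)} .
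\]
FKG gives $st(\varrho_{st}-1)\ge0$, and Lemma A1 gives $\varrho_{st}\ge c$.

The sets $U$ and $V_j$ are at distance at least $\gamma r$ and $\gamma R/2$ from $A$, respectively. By Lemma A1, each probability in the denominator is at least $c_\gamma$ times its value under $\mu$. Hence
\begin{equation}
\Delta(U,V_j)=\sum_{s,t}st\ln\varrho_{st}\le C\sum_{s,t}st(\varrho_{st}-1)\le C_\gamma\Cov(F,F_j|\sigma_A).
\label{cov}
\end{equation}

\emph{Reflection.} Conditional expectations of increasing functions are increasing. By FKG and the law of total covariance, the mean of the covariance in (\ref{cov}) can only grow when $A$ is replaced by $A_0$.

Given the two boundary lines of $A_0$, the two halves of the torus are independent and have mirror-image laws. The mirror image of $U$ is $U-ke_2$. Translation invariance therefore gives
\[
\mu\big(\Cov(F,F_j|\sigma_{A_0})\big)=\mu(FF_j)-\mu(FF_{j+1}).
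\]
The right side telescopes, and $|\mu(FF_j)|\le C(r/R)^a$ by Lemma A1. Average (\ref{lift}) over $0\le j<j_*$, noting that $j_*\ge c\gamma R/r$. Since $A$ is also $\gamma$-flat for the radii $(2r,R/4)$, we obtain
\[
D_m\le C_\gamma8^{-m(1+a)}+C_1\gamma^aD_{m-1}.
\]
Fix $\gamma$ so that $C_1\gamma^a8^{1+a}\le1/2$. Induction gives $D_m\le C8^{-m(1+a)}$. \hfill$\Box$

\subsection{Decorrelation of rare events}

The next lemma is a standard form of hypercontractivity.

\head{Lemma A3.} \emph{Let $(X_i,Y_i)$ be finitely many independent pairs. Suppose that each has a density in $[1/C_0,C_0]$ with respect to the product of its marginals. There is $\alpha\in(0,1)$, depending only on $C_0$, such that for all functions $g$ of $(X_i)$ and $g'$ of $(Y_i)$}
\[
\EE(gg')\le\|g\|_1^\alpha\,\|g\|_2^{1-\alpha}\,\|g'\|_2 .
\]

\head{Proof.} For one pair, let $Pg=\EE(g|Y)$. The operator $P-\EE$ has norm at most $1-1/C_0$ from $L^2$ to $L^2$, and at most $C_0$ from $L^1$ to $L^2$. By interpolation, there is $q\in(1,2)$ for which its norm from $L^q$ to $L^2$ is at most $\sqrt{q-1}$. Hence
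\[
\|Pg\|_2^2\le(\EE g)^2+(q-1)\|g-\EE g\|_q^2\le\|g\|_q^2 .
\]
The last step is the convexity inequality of Ricard and Xu \cite{RX}, valid for $1<q\le2$. By Minkowski's integral inequality, the bound $\|P\|_{q\to2}\le1$ passes to tensor products. Finally, $\|g\|_q\le\|g\|_1^\alpha\|g\|_2^{1-\alpha}$ with $\alpha=2/q-1$. \hfill$\Box$

\section{Construction of the block spin}
\label{block}

We prove Proposition 1. We predict the central spin from the spins outside a curve, and average this prediction over many curves. Averaging over one nested family of curves is a device familiar from martingale methods for lattice dynamics \cite{LY}. It gives (\ref{slow}) with $\epsilon_0=0$.

By Lemma A2, the influence of a site comes mostly from rare configurations along the curve through it. Curves with different directions need different rare configurations, so their influences are nearly orthogonal. We gain a power of $\ell$ by randomizing the direction on many scales. A related link between singular energy densities and exponents above $2$ is known for diffusions on fractals \cite{KM}.

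\subsection{Definition}

The constants are fixed in the order $K,\Gamma,\eta,\Lambda$, and then $n$ is taken large. Put $\delta=a/40$. Choose $K=4\cdot8^m$ so large that, for $R/r=K/4$, the bound of Lemma A2 is at most $\frac12K^{-1-a/2}$. The numbers $\Gamma$ and $\Lambda\ge4\Gamma$ will be large powers of $2$, and $\eta>0$ will be small.

Let $\chi$ be a fixed smooth function on $\mathbb R^2$, equal to $2$ on $[-2,2]^2$ and to $-1$ outside $[-3,3]^2$. Let $\omega$ be a smooth sawtooth of period $1$. We require $|\omega|,|\omega'|\le1$, and $|\omega'|=1$ except on a set of measure $\eta$ in each period.

Take independent uniform variables $\theta_i\in[0,1/\Gamma]$ and $u_i\in[0,1]$. With $\ell_i=\Lambda^{n-i}$, define
\[
\Phi_j(z)=\ell\chi(z/\ell)+\sum_{i=1}^j\Gamma^i\ell_i\,
\omega\Big(\frac{z_2+\theta_iz_1}{\ell_i}+u_i\Big),\qquad
\phi=\Gamma^{-n}\Phi_{n-1},\qquad T=\Gamma^{-n}\ell .
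\]
For large $\Gamma$, the values of $\phi$ at neighboring sites differ by at most $1$. Moreover, $\phi\ge5T/3$ on $Q(2\ell)$ and $\phi\le-2T/3$ outside $Q(3\ell)$.

Reveal the site $z$ at time $t_z=\lceil\phi(z)\rceil-\xi_z$, where the $\xi_z$ are independent and uniform on $(0,1)$. Let $A_t=\{z:t_z\le t\}$. For $0\le t\le T$, this set contains the complement of $Q(3\ell)$ and misses $Q(2\ell)$.

Let $G=\mu(\sigma_0\,|\,\sigma_z:|z|=\ell)/m_\ell$, with $m_\ell$ as in (III). This function is odd and increasing, and $|G|\le1$. Write $G_A=\mu(G|\sigma_A)$, and define
\[
f^\phi=\frac1T\,\EE_\xi\int_0^TG_{A_t}\,dt,\qquad f=\EE_\phi f^\phi .
\]
Then $f$ is odd and $|f|\le1$. It is a function of the spins in $Q(3\ell+1)$ that does not depend on the size of the torus.

Given the spins outside $Q(4\ell)$, the functions $f$ and $\sigma_0/m_\ell$ have the same conditional mean. Using this for both blocks gives $\mu(f_0f_v)=\mu(\sigma_0\sigma_v)/m_\ell^2$. Now (III) proves (\ref{signal}).

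\subsection{One family of curves}

We first show that, for every $\phi$,
\begin{equation}
\sum_x\mu\big((\nabla_xf^\phi)^2\big)\le CT^{-2}.
\label{sumrule}
\end{equation}
Put $c_y(A)=\Cov(G,\sigma_y|\sigma_{A\setminus\{y\}})\ge0$ and $Y_k=\{y:\lceil\phi(y)\rceil=k+1\}$.

For fixed $\xi$, the process $G_{A_t}$ is a martingale bounded by $1$. Its jump at time $t_y$ has conditional second moment at least $c_y(A_{t_y})^2$. For $y\in Y_k$, the time $t_y$ is uniform on $(k,k+1)$ and independent of the other times. Therefore
\begin{equation}
\sum_{k=0}^{T-1}\int_k^{k+1}\sum_{y\in Y_k}\EE_\xi\,\mu\big(c_y(A_t)^2\big)\,dt\le1 .
\label{mart}
\end{equation}

Let $k<t<k+1$ and $x\in A_t$. If $x\in Y_k$, finite energy gives $\nabla_xG_{A_t}\le Cc_x(A_t)$.

If $x\notin Y_k$, all unrevealed neighbors $y$ of $x$ lie in $Y_k$. Flipping $\sigma_x$ tilts the conditional measure by $\prod_ye^{\pm2\beta_c\sigma_y}$. Adding this tilt to $C\sum_y\sigma_y$, or subtracting it, gives an increasing function. So FKG yields $\nabla_xG_{A_t}\le C\sum_yc_y(A_t)$. Together the two cases give
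\begin{equation}
\sum_x(\nabla_xG_{A_t})^2\le C\sum_{y\in Y_k}c_y(A_t)^2 .
\label{layer}
\end{equation}

The function $G_{A_t}$ depends only on revealed sites that have an unrevealed neighbor. Thus $\nabla_xG_{A_t}=0$ unless
\begin{equation}
\phi(x)-1<t<\phi(x)+2 .
\label{times}
\end{equation}
The Cauchy--Schwarz inequality on this interval, followed by (\ref{layer}) and (\ref{mart}), proves (\ref{sumrule}).

We record two further consequences of (\ref{times}). First, the nonnegative function $\nabla_xf^\phi$ depends only on the spins in
\[
S^\phi=\{z:|\phi(z)-\phi(x)|\le3\}.
\]
Second, at the times (\ref{times}), a site $z\notin S^\phi$ is revealed exactly when $\phi(z)<\phi(x)$.

\subsection{Two independent families}

Fix $x\in Q(3\ell+1)\setminus Q(2\ell)$, since the gradient vanishes at all other sites. Let $\phi'$ be an independent copy of $\phi$.

Call the level $j\in\{1,\dots,n-1\}$ \emph{regular} for $\phi$ if $|\omega'|=1$ at the phase $(x_2+\theta_jx_1)/\ell_j+u_j$. Let $(v_1,v_2)$ be the ordinary gradient of $\Phi_j$ at $x$. For a regular level and large $\Gamma$,
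\[
\Gamma^j/2\le|v_2|\le2\Gamma^j,\qquad |v_1|\le C_\chi\Gamma^{j-1},
\]
where $C_\chi$ depends only on $\chi$. Fix $\Gamma$ so large that the slope $s_j=v_1/v_2$ satisfies $|s_j|\le\gamma/K$.

Call $j$ \emph{good} if it is regular for both copies and $|s_j-s_j'|\ge\eta$. The phase at level $j$ is uniform modulo $1$ and independent of $\theta_j$. Given the lower levels and a regular phase, $s_j$ is uniform on an interval of length at least $1/(2\Gamma)$. So, given the lower levels of both copies, $j$ fails to be good with probability at most $2\eta+4\Gamma\eta\le6\Gamma\eta$.

Call the pair $(\phi,\phi')$ \emph{bad} if more than $\delta n$ levels fail. Fix $\eta$ so small that
\begin{equation}
\mathbb P(\text{bad})\le2^n(6\Gamma\eta)^{\delta n}\le\Gamma^{-8n}.
\label{bad}
\end{equation}

Let $j$ be good, and let $\Lambda^\delta\ell_{j+1}\le\rho\le\Lambda^{-\delta}\ell_j$. Put $y(z)=z_2-x_2+s_j(z_1-x_1)$, and define $y'(z)$ in the same way from $s_j'$. Apply Taylor's formula to $\Phi_j$, and bound the higher levels by their amplitudes. For $z\in Q(x,\rho)$ this gives
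\[
\big|\Gamma^n(\phi(z)-\phi(x))-v_2\,y(z)\big|+3\Gamma^n
\le C_\eta\Gamma^j\frac{\rho^2}{\ell_j}+7\Gamma^{j+1}\ell_{j+1}
\le\kappa|v_2|\rho ,
\]
where $\kappa=C'_\eta\Gamma\Lambda^{-\delta}$. Take $\Lambda$ so large that $\kappa\le\min(\gamma,\eta/4)/K$.

Within $Q(x,\rho)$, the set $S^\phi$ now lies in the strip $|y|\le\kappa\rho$. At the times (\ref{times}), one side of this strip is revealed and the other is not. For the annulus $\mathcal A=\{\rho/K<|z-x|<\rho\}$ this has two consequences.

(i) At those times, $A_t$ is $\gamma$-flat about $x$ for $r=2\rho/K$ and $R=\rho/2$, possibly after reflecting the vertical axis.

(ii) The sets $S^\phi\cap\mathcal A$ and $S^{\phi'}\cap\mathcal A$ are at distance at least $\eta\rho/(4K)$. Indeed, a point $z$ of the first set has $|z_2-x_2|\le2\gamma\rho/K$, and therefore $|z_1-x_1|>\rho/K$. It follows that $|y'(z)|\ge3\eta\rho/(4K)$. On the second set $|y'|\le\eta\rho/(4K)$, and $y'$ is $2$-Lipschitz.

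Suppose that the pair is not bad. For each good level, fill the allowed range of $\rho$ with disjoint annuli of this form whose radii are powers of $2$. For large $\Lambda$, each good level provides at least $(1-3\delta)\log_K\Lambda$ annuli, all with $r\ge1/\gamma$. For $n\ge1/\delta$ we obtain annuli $\mathcal A_1,\dots,\mathcal A_k$ with
\[
k\ge(1-5\delta)\log_K\ell .
\]
All of them lie in $Q(x,\ell_1)$, which misses the support of $G$. Let $\mathcal F$ be generated by the spins outside these annuli. Given $\mathcal F$, the annuli are independent.

Let $(r_i,R_i)$ be the radii of (i) for $\mathcal A_i$. Condition on $\sigma_{A_t\setminus\{x\}}$, and consider the oscillation of the conditional mean of $G$ given the remaining spins in a box about $x$. This oscillation decreases as the box shrinks. By the Markov property and Lemma A1(a), shrinking the radius from $R_i$ to $r_i$ multiplies it by at most $2\Delta_{A_t}(r_i,R_i)$, where the coupling is centered at $x$. Hence
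\[
\nabla_xG_{A_t}\le2\prod_{i=1}^k2\Delta_{A_t}(r_i,R_i).
\]
The factors are independent given $\mathcal F$. Write $g=\nabla_xf^\phi$ and $g'=\nabla_xf^{\phi'}$. By (i), Lemma A2, and (\ref{times}),
\[
\mu(g|\mathcal F)\le\frac6TK^{-k(1+a/2)}\le\frac6T\,\ell^{-1-a/4}=:B .
\]

Given $\mathcal F$, the function $g$ depends only on the spins in the sets $S^\phi\cap\mathcal A_i$, and $g'$ only on those in $S^{\phi'}\cap\mathcal A_i$. By (ii) and Lemma A1, Lemma A3 applies. Its exponent $\alpha$ depends on $\eta/K$ but not on $\Lambda$ or $n$. Averaging over $\mathcal F$ with H\"older's inequality gives
\begin{equation}
\mu(gg')\le B^\alpha\|g\|^{1-\alpha}\|g'\|,
\label{cross}
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(\mu)$.

\subsection{Summation}

Let $q_x^2=\EE_\phi\|\nabla_xf^\phi\|^2$. By (\ref{sumrule}), $\sum_xq_x^2\le CT^{-2}$.

By Cauchy--Schwarz and the independence of the two copies, bad pairs contribute at most $\mathbb P(\text{bad})^{1/2}q_x^2$ to $\EE_{\phi,\phi'}\mu(gg')$. Together with (\ref{bad}) and (\ref{cross}), this gives
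\[
\mu\big((\nabla_xf)^2\big)=\EE_{\phi,\phi'}\mu(gg')\le B^\alpha q_x^{2-\alpha}+\Gamma^{-4n}q_x^2 .
\]
Sum over the $O(\ell^2)$ relevant sites, using H\"older's inequality for the first term:
\[
\sum_x\mu\big((\nabla_xf)^2\big)\le CT^{-2}\big(\ell^{-a\alpha/4}+\Gamma^{-4n}\big).
\]
Finally, take $\Lambda$ so large that also $\Lambda^{a\alpha/4}\ge\Gamma^4$. Since $T^{-2}=\Gamma^{2n}\ell^{-2}$, the sum is at most $C\ell^{-2}\Gamma^{-2n}$. This is (\ref{slow}), with $\epsilon_0=2\ln\Gamma/\ln\Lambda$. \hfill$\Box$

\section{The thermometer at fixed energy}
\label{micro}

We prove Proposition 2. Throughout, $\beta\in[\beta_0,\beta_c]$.

\head{Part (a).} Let $O$ be the set of sites of the odd sublattice, outside $Q(9\ell)$, whose four neighbors sum to $\pm2$. This set is determined by the even spins. By finite energy, $k=|O|\ge cN$ except with probability $e^{-cN}$.

Let $\mathcal G$ be generated by all spins outside $O$, and put $M=\mu_\beta(H|\mathcal G)$. Given $\mathcal G$, the variable $(H-M)/4$ is a centered binomial with parameters $k$ and $q=1/(1+e^{4\beta})$. Set
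\[
\mathcal N(M)=\frac1L\exp\Big[-\frac{(E-M)^2}{32kq(1-q)}\Big]
\]
if $k\ge cN$, and $\mathcal N(M)=0$ otherwise.

Suppose $k\ge cN$. By Stirling's formula, $\mu_\beta(H=E|\mathcal G)$ is within a constant factor of $\mathcal N(M)$ when $|E-M|\le2L\ln L$. Both quantities are negligible when $|E-M|\ge L\ln L$.

By (\ref{heat}), $\Var M\le CN\ln L$. So with probability at least $1/2$ we have both $k\ge cN$ and $|E-M|\le CL\sqrt{\ln L}$. On this event $\mathcal N(M)\ge L^{-C}$, which proves (a).

\head{Part (b).} We first change the temperature. On a torus of side $40\ell$, finite energy and (\ref{slow}) give $\mu(\Xi)\le C\ell^{-2-\epsilon_0}$. Also $\Xi\le C\ell^2$ pointwise. Put $t=\beta_c-\beta\le1/(\ell\lambda)$ and $s=10/\epsilon_0$. With $Z$ the partition function of this torus, (\ref{heat}) gives
\[
\ln\mu\big((\mu_\beta/\mu)^s\big)=\ln Z(\beta_c-st)-s\ln Z(\beta_c-t)+(s-1)\ln Z(\beta_c)
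\le Ct^2\ell^2\ln\ell\le C .
\]
By H\"older's inequality,
\begin{equation}
\mu_\beta(\Xi)\le C\ell^{2/s}\mu(\Xi)^{1-1/s}\le C\ell^{-2-\epsilon_0/2}.
\label{offcrit}
\end{equation}
Since $\Xi$ depends only on the spins in $Q(4\ell)$, Lemma A1 transfers this bound to the torus of side $L$.

Next we fix the energy. Let $H_{in}$ be the energy of $Q(8\ell)$, with the bonds along its boundary counted with weight $1/2$. Sixteen such squares tile a torus of side $64\ell$. On that torus, the chessboard estimate and (\ref{heat}) give
\[
\mu_\beta\big(e^{\pm H_{in}/\ell}\big)\le\mu_\beta\big(e^{\pm H/\ell}\big)^{1/16}\le\ell^Ce^{\pm\bar H/\ell},
\]
where $\bar H$ is one sixteenth of its mean energy. Hence $|H_{in}-\bar H|\le L/\ln L$ except with negligible probability. By Lemma A1, the same holds on the torus of side $L$.

Put $M'=M-H_{in}+\bar H$. Both $M'$ and $k$ depend only on spins outside $Q(8\ell-1)$. When $|E-M|\le2L\ln L$, a shift of $M$ by at most $L/\ln L$ changes the exponent in $\mathcal N$ by $O(1)$. For larger $|E-M|$, the shifted and unshifted values are both negligible.

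Outside an event of negligible probability, $\mu_\beta(H=E|\mathcal G)$ and $\mathcal N(M')$ therefore bound each other, up to a constant factor and a negligible additive error. The function $\Xi$ is $\mathcal G$-measurable. Omitting negligible terms, we obtain
\[
\mu_\beta(\Xi\,{\bf 1}_{H=E})\le C\mu_\beta\big(\Xi\,\mathcal N(M')\big)
\le C\mu_\beta(\Xi)\,\mu_\beta\big(\mathcal N(M')\big)
\le C\mu_\beta(\Xi)\,\mu_\beta(H=E).
\]
The middle step is Lemma A1. By (a), the omitted terms remain negligible after division by $\mu_\beta(H=E)$. Now (\ref{offcrit}) proves (b).

\head{Part (c).} By (\ref{signal}), $\mu(\Theta)\ge c\lambda^{-1/2}$.

We claim that $\mu_{\beta_0}(\Theta)$ is negligible. Since $f$ is odd, $|\mu_{\beta_0}(f_0f_{de_1})|$ is at most the FK probability that the two supports are connected. This is at most the sum of $\mu_{\beta_0}(\sigma_u\sigma_v)$ over $u$ in one support and $v$ in the other. Apply the Simon--Lieb inequality in $Q(u,\lfloor d/2\rfloor)$, and then (IV). Each term is at most $Cd\,e^{-c\lambda}$, which proves the claim.

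It remains to show that $\Theta$ is concentrated. Put $d_1=d\lambda^{2/a}$ and $d_2=\lceil d_1\lambda^2\rceil$, so that $L/d_2\ge c\lambda^2$. Cut the torus along lines of sites into rectangles whose sides lie between $d_2$ and $2d_2$.

The terms of $\Theta$ with $v$ within distance $d_1$ of a line contribute $O(\lambda^{-2})$ in total. For every other term, conditioning on the lines changes the mean of $f_vf_{v+de_1}$ by $O((d/d_1)^a)=O(\lambda^{-2})$, by Lemma A1. Given the lines, different rectangles make independent contributions, each bounded by its share of the area. Hoeffding's inequality gives
\[
\mu_\beta\big(|\Theta-\mu_\beta(\Theta)|>1/\lambda\big)\le2\exp\big[-c\lambda^{-2}(L/d_2)^2\big]\le2e^{-c\lambda^2}.
\]
By (a), this probability remains negligible after conditioning on $H=E$. Together with the two estimates of the mean, this proves (c). \hfill$\Box$

\end{document}
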